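# Undecidability of Primal-Dual Gradient Iterations with Periodic Step Sizes: An Interpolation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computer-aided methods certify convergence of a primal-dual algorithm by searching for a Lyapunov function, and refute it by searching for a cycle. We show that no procedure settles every case, even for the primal-dual gradient iteration, which stores only the current primal and dual variables. Fix rational bounds $0<m<L$ on the curvature of the objective and $0<\underline\sigma<\overline\sigma$ on the singular values of the constraint matrix. Let the gradient, penalty and dual step sizes be periodic sequences of nonnegative algebraic numbers, chosen independently and allowed to vanish. For some fixed period, no algorithm can separate the schedules that converge linearly on the whole class from those that cycle on a finite-dimensional problem in it. Consequently, no sound linear matrix inequality (LMI) test with a computably bounded lifting dimension certifies all linearly convergent schedules. The proof uses the singular subspaces of the constraint matrix as registers and programs them through the step sizes.

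## 1 Introduction

Gradient descent in a primal variable, coupled with gradient ascent in a multiplier, is among the oldest methods of constrained optimization [1]. Once this iteration is chosen, only its step sizes remain to be designed. Varying them over time is a classical source of acceleration [2] that has recently been extended beyond quadratic objectives [3], [4]. For linearly constrained problems, it is also common to take several steps involving only the constraint matrix between gradient evaluations [5], [6].

The analysis of such methods is increasingly done by computer. Integral quadratic constraints [7] and interpolation conditions for convex functions [8] and linear operators [9] turn the search for a Lyapunov function into a semidefinite program [10], [11]. The same conditions can be used to search for cycles [12]. For Nesterov's method, they determine the exact worst-case asymptotic rate [13].

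Our starting point is the work of Van Scoy, Simpson-Porco and Lessard [14]. They analyze primal-dual gradient iterations with constant step sizes, over all smooth strongly convex objectives and all constraint matrices with singular values in an interval. Their LMI uses $\ell$ consecutive iterates, and increasing this *lifting dimension* supplies more inequalities. The same approach applies to a periodic schedule if one period is treated as one iteration. It is then natural to ask how large $\ell$ must be, and whether any finite computation can tell if a given schedule converges.

**Contributions:** We study the primal-dual gradient iteration for

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b. \tag{1}$$

Whenever the rational bounds defining the class allow both $f$ and $A$ a condition number larger than one, we prove that worst-case convergence is undecidable for schedules of a certain fixed period (Theorem 1). The step sizes are nonnegative algebraic numbers, and the gradient step size is always $0$ or $2/(L+m)$. The result covers linear convergence, plain convergence and the absence of cycles.

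The main difficulty is that the iteration has no auxiliary variables in which to carry out a computation. We construct a schedule that dissipates energy on every trajectory except those following a prescribed walk through finitely many singular subspaces of $A$. Whether a convex function can interpolate that walk depends on the output of a Turing machine.

## 2 Primal-dual iterations with periodic step sizes

Fix rational numbers $0<m<L$ and $0<\underline\sigma<\overline\sigma$. As in [14], the data of (1) range over all dimensions $r\le n$ and all $b\in\mathbb R^r$, subject to two assumptions.

(i) The function $f$ is $m$-strongly convex with $L$-Lipschitz gradient, written $f\in\mathcal F(m,L)$.

(ii) All $r$ singular values of $A\in\mathbb R^{r\times n}$ lie in $[\underline\sigma,\overline\sigma]$.

Each such problem has a unique primal-dual solution $(x_\star,\lambda_\star)$. We consider the iteration

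$$\begin{aligned}
x_{k+1}&=x_k-\alpha_k\bigl(\nabla f(x_k)+A^{\mathsf T}\lambda_k\bigr)-\beta_kA^{\mathsf T}(Ax_k-b),\\
\lambda_{k+1}&=\lambda_k+\eta_k(Ax_k-b).
\end{aligned}\tag{2}$$

For $\beta_k=\alpha_k\mu$, this is descent-ascent on the augmented Lagrangian with penalty $\mu$. We treat $\beta_k$ as a separate step size, so a step may use the penalty without evaluating the gradient. Our schedules never update $x$ and $\lambda$ in the same iteration. The results therefore also hold when the dual update uses an extrapolated primal point, as in [14].

A *schedule* is a periodic sequence of triples $(\alpha_k,\beta_k,\eta_k)$ of nonnegative real algebraic numbers. It is *linearly convergent* if there are $C$ and $\rho<1$ such that

$$\|(x_k,\lambda_k)-(x_\star,\lambda_\star)\|\le C\rho^k\,\|(x_0,\lambda_0)-(x_\star,\lambda_\star)\|$$

for all problems in the class and all initial points. It *cycles* if some problem in the class has a periodic trajectory on which $x_k$ is not constant.

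### 2.1 Literature on undecidable stability problems

Boundedness is undecidable for switched linear systems [15], and stability is undecidable for saturated linear systems [16]. Those reductions are free to choose the system matrices and the state dimension. Here the form of the system is fixed, and the dimension, the matrix and the nonlinearity are all chosen by an adversary.

Our reduction passes through linear inequalities that link consecutive terms of a sequence. These are the linear constraint loops surveyed in [17]. Termination of such loops from all real states is decidable [18], so the initial condition in Proposition 1 matters.

We claim no novelty for that preliminary step. It combines linear programming duality with a piecewise linear simulation of a machine, as in [16]. The idea that a discounted convex program can follow prescribed dynamics appears in [19], and a related use of value iteration appears in [20]. Addressing a continuum of systems through polynomials in their parameter is familiar from ensemble control [21].

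## 3 Reduction to worst-case convergence

Let $\mathcal K_0$ and $\mathcal K_1$ be the sets of $e\in\mathbb N$ for which the $e$-th Turing machine, on input $e$, outputs $0$ and $1$ respectively. No computable set contains $\mathcal K_0$ and is disjoint from $\mathcal K_1$ [22]. We will compute a schedule from $e$. A quantity is called *uniform* if it is bounded independently of $e$.

We first put (2) in feedback form. Let

$$c=\tfrac{L+m}{2},\qquad \delta=\tfrac{L-m}{L+m},\qquad W=A^{\mathsf T}A,\qquad \mathcal I=[\underline\sigma^2,\overline\sigma^2],$$

and define

$$y=x-x_\star,\qquad \nu=\frac{A^{\mathsf T}(\lambda-\lambda_\star)}{c\delta},\qquad w(y)=\frac{\nabla f(x_\star+y)-\nabla f(x_\star)-cy}{c\delta}.$$

The map $w$ is $1$-Lipschitz and $w(0)=0$. We use three kinds of iteration, in each of which the other two step sizes are zero:

- A *gradient step*, with $\alpha=1/c$, replaces $y$ by $-\delta(w(y)+\nu)$.
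- A *penalty step* replaces $y$ by $(I-\beta W)y$.
- A *dual step* adds $\eta Wy/(c\delta)$ to $\nu$.

A *round* is a gradient step followed by finitely many penalty and dual steps. Let $z_i=(y_i,\nu_i)$ be the state at the start of round $i$. Put $w_i=w(y_i)$ and $g_i=w_i+\nu_i$, and write $\Delta$ for the backward difference. Then

$$g_{i+1}=a_i(W)g_i+\Delta w_{i+1},\qquad y_{i+1}=d_i(W)g_i, \tag{3}$$

where the polynomials $a_i,d_i$ depend only on the step sizes and satisfy $a_i(0)=1$ and $d_i(0)=-\delta$.

The five propositions below are proved in the appendix.

### 3.1 Linear inequalities

**Proposition 1** (Encoding). *From $e$ one can compute rational matrices $E_0,E_1,F$ and a rational vector $F_0$, with uniform sizes and entries, such that the system*

$$FX_0+F_0\ge0,\qquad E_0X_{k-1}+E_1X_k\ge0\quad(k\ge1) \tag{4}$$

*in unknowns $X_k\in\mathbb R^D$ has the following properties.*

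*(a) If $e\in\mathcal K_0$, it has no bounded solution.*

*(b) If $e\in\mathcal K_1$, it has a solution of some period $T$ with $\sum_{k=0}^{T-1}(X_k^j)^2\le1$ for every coordinate $j$.*

### 3.2 Programs

We next express (4) as a condition on the graph of a monotone operator. Take $2D+2$ *registers*: the left registers $1,\dots,D$, the right registers $D+1,\dots,2D$, and two more called $\sharp$ and $\flat$. Register $j$ holds a vector $s_j$, and different registers use orthogonal subspaces of a Hilbert space. Write $s^{\rm L}$ and $s^{\rm R}$ for the columns of left and right contents.

Instructions produce *points* $(p,q)$. Each instruction has an integer label $l\ge0$ and a *tag* $\tau=\Lambda l\,s_\sharp$, where the constant $\Lambda$ is fixed below. If the instruction itself involves register $\sharp$, its tag is $\Lambda l\,s_\flat$ instead. There are two instructions.

- $\mathrm{check}_l(p^\circ,q^\circ)$ produces $(\tau+p^\circ,\tau+q^\circ)$. The *offsets* $p^\circ,q^\circ$ are given linear combinations of the current contents.
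- A *refresh* of register $j$ replaces $s_j$ by any vector $s_j'$ of the same norm in the same subspace. It produces $(\tau+s_j,\tau+s_j)$ and then $(\tau+s_j',\tau-s_j')$.

One *pass* of our program consists of the following lines.

1. $\mathrm{check}_0\bigl(0,-(E_0s^{\rm L}+E_1s^{\rm R})_r\bigr)$ for every row $r$.
2. $\mathrm{check}_{{\rm mem}(j)}(s_j,-s_j)$ for every right register $j$.
3. Refresh every left and right register twice.
4. $\mathrm{check}_0(u,0)$ and $\mathrm{check}_{\rm init}(u+s_\flat,0)$, where $u=s_1+\dots+s_{2D}$.
5. Refresh every left and right register twice.
6. Repeat line 2.
7. $\mathrm{check}_0\bigl(0,\pm(s_j-s_{D+j})\bigr)$ for $j\le D$, and $\mathrm{check}_{\rm init}\bigl(0,-(Fs^{\rm L}+F_0s_\flat)_r\bigr)$ for every row $r$.
8. $\mathrm{check}_{{\rm norm}(j)}(s_j+s_1,0)$ and $\mathrm{check}_{{\rm norm}(j)}\bigl(0,\pm(s_j-s_1)\bigr)$ for every register $j\ne1$.
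9. Refresh every right register, $\sharp$ and $\flat$ twice.

The named labels are distinct positive integers, and each refresh in the pass has a further positive label of its own. Let $B$ be a uniform rational bound on the Euclidean norms of the coefficient vectors of all offsets, including those of refreshes, and set $\Lambda=5B$.

An *execution* is a choice of initial and refreshed contents for infinitely many passes. It is *monotone* if any two of its points satisfy $\langle p-p',q-q'\rangle\ge0$.

**Proposition 2** (Executions).

*(a) If $e\in\mathcal K_0$, all contents in a monotone execution are zero.*

*(b) If $e\in\mathcal K_1$, there is a finite-dimensional execution by unit vectors that repeats after $T$ passes. The successive contents of $\sharp$ within one such repetition are orthonormal. Any two points of the execution, with $(0,0)$ included, satisfy*

$$\langle p,q'\rangle\le\tfrac12\langle p,q\rangle+\tfrac12\langle p',q'\rangle. \tag{5}$$

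### 3.3 Walks

The recursion (3) sees $w$ only through consecutive differences. We therefore connect the points of the program by small steps.

Let $M$ be a power of two that exceeds the number of instructions in a pass by at least three. Let $h_0=\mathbf 1,h_1,\dots,h_{M-1}\in\{\pm1\}^M$ be orthogonal. Split each register into $M$ *slots*, giving $J=M(2D+2)$ slots with mutually orthogonal subspaces. The content of a register is the sum of the contents of its slots, and a refresh replaces all $M$ of them.

A pair $(P,Q)\in\mathbb R^J\times\mathbb R^J$ represents the point whose entries are the linear combinations of the slot contents with coefficients $P$ and $Q$. A program point with register coefficients $(P^\circ,Q^\circ)$, tag included, is represented by $(P^\circ\otimes h_0,Q^\circ\otimes h_0)$. We give it the *weight* $\psi=\frac12(P^\circ)^{\mathsf T}Q^\circ$. The walk is built in four stages.

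1. Let $(P,Q)$ be the last point of the $l$-th instruction and $(P',Q')$ the first point of the next one, cyclically. Let $\psi,\psi'$ be their weights. With $G$ equal to $h_{l+2}$ on the slots of $\sharp$ and zero elsewhere, join them by
$$(P,Q)\to(P+\psi G,Q)\to(P+\psi G,G)\to(P'+\psi'G,G)\to(P'+\psi'G,Q')\to(P',Q'). \tag{6}$$
2. Each move in (6) changes only one entry of the pair. Replace it by two moves of that entry, of which the first adds $R\,\mathbf 1\otimes h_1$ for a first entry and $R\,\mathbf 1\otimes h_2$ for a second entry. Choose a uniform $R$ so that every coordinate of the moving entry changes by at least $1$ in both moves.
3. Divide each of these moves into a fixed number of equal steps, so that coordinates change by at most $\zeta$ per step. The rational number $\zeta\in(0,1]$ is chosen in Proposition 4.
4. Between the two points of each refresh, insert a copy of the first, with $\zeta h_1$ added to $P$ on every register that is not being refreshed.

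This gives a sequence $(P_i,Q_i)$ of uniform period $N\ge2$, indexed from the first point of a pass.

**Proposition 3** (Interpolation). *If $e\in\mathcal K_1$, one can choose nonzero slot contents in a finite-dimensional space, repeating after $T$ passes, and a finite convex function $\Phi$, such that $0\in\partial\Phi(0)$ and every point of the walk satisfies $p_i\in\partial\Phi(q_i)$.*

### 3.4 Dissipation

We want (3) to follow the walk with $y_i=(p_i+q_i)/2$ and $w_i=(p_i-q_i)/2$. Fix a slot $j$, and let $Y_i$ and $U_i$ be its coordinates in $(P_i+Q_i)/2$ and $(P_i-Q_i)/2$.

A *life* is an interval of indices between consecutive replacements of the content of this slot. If we number the indices of a life $0,\dots,n+1$, then

$$(Y_0,U_0)=(0,1),\qquad (Y_n,U_n)=(Y_{n+1},U_{n+1})=(1,0),$$

and $0<|\Delta Y_i|=|\Delta U_i|\le\zeta$ for $1\le i\le n$. Define $\Gamma_0=1$, $\Gamma_{n+1}=0$, and

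$$\begin{gathered}
\Gamma_i=\frac{1+Y_i\,\Delta Y_{i+1}}{\Delta U_i}\quad(1\le i\le n),\\
a_i^j=\frac{\Gamma_{i+1}-\Delta U_{i+1}}{\Gamma_i},\quad d_i^j=\frac{Y_{i+1}}{\Gamma_i}\quad(0\le i\le n),\qquad a_{n+1}^j=d_{n+1}^j=0.
\end{gathered}\tag{7}$$

Doing this on every life defines $N$-periodic sequences $a^j$ and $d^j$. With $s$ denoting the current content of the slot,

$$(y_i,w_i,g_i)=(Y_is,\;U_is,\;\Gamma_is) \tag{8}$$

solves (3) with coefficients $a^j_i,d^j_i$, including at the transitions between lives.

For bounded sequences $a,d$ and $g\in\ell^2(\mathbb Z)$, let

$$\mathcal Q_{a,d}(g)=\sum_i\Bigl[(g_i-a_{i-1}g_{i-1})^2-(d_ig_i-d_{i-1}g_{i-1})^2\Bigr].$$

Along a scalar solution of (3), the $i$-th summand is $(\Delta w_i)^2-(\Delta y_{i+1})^2$. The next result shows that this form measures the deviation from (8).

**Proposition 4** (Sum of squares). *There is a choice of $\zeta$, independent of $e$, for which the coefficients (7) are well defined and uniform, and*

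$$\mathcal Q_{a^j,d^j}(g)=\sum_{\text{lives}}\Bigl[g_{n+1}^2+\sum_{i=1}^nc_i\Bigl(\frac{g_i}{\Gamma_i}-\frac{g_{i-1}}{\Gamma_{i-1}}\Bigr)^2\Bigr]\quad\text{with all }c_i\ge1. \tag{9}$$

We now assign a singular value to each slot. Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, rescaled from $[-1,1]$ to $\mathcal I$. The *nodes* $t_1<\dots<t_J$ are the points of $\mathcal I$ where $|\mathcal T_{J-1}|=1$.

**Proposition 5** (Step sizes). *One can compute $N$ rounds, of uniform length and with nonnegative algebraic step sizes, whose polynomials $a_i,d_i$, extended periodically, have the following property. There are a constant $C$ and a polynomial $\omega$, with $0\le\omega\le1$ on $\mathcal I$ and $\omega(t_j)=0$, such that for every $t\in\mathcal I$ with nearest node $t_j$:*

*(a) $|a_i(t)-a_i^j|+|d_i(t)-d_i^j|\le C\omega(t)$ for all $i$;*

*(b) $\omega(t)\|g\|^2+\mathcal Q_{a^j,d^j}(g)\le C\,\mathcal Q_{a(t),d(t)}(g)$ for all $g\in\ell^2(\mathbb Z)$;*

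*(c) $|a_0(t)\cdots a_{N-1}(t)|<1$.*

### 3.5 Undecidability

**Theorem 1** (Undecidability). *Fix rational $0<m<L$ and $0<\underline\sigma<\overline\sigma$. There are an integer $N_0$ and a computable map from $e\in\mathbb N$ to schedules of period $N_0$, with $\alpha_k\in\{0,2/(L+m)\}$, such that:*

*(a) if $e\in\mathcal K_0$, the schedule is linearly convergent;*

*(b) if $e\in\mathcal K_1$, the schedule cycles.*

*Hence no algorithm that halts on every schedule of period $N_0$ accepts all linearly convergent ones and rejects all cycling ones.*

*Proof.* Repeat the rounds of Proposition 5. Their total length is uniform, so appending zero steps gives a period $N_0$ independent of $e$. The last assertion follows from (a), (b) and the inseparability of $\mathcal K_0$ and $\mathcal K_1$.

*Part (b).* Take the slot contents and the function $\Phi$ of Proposition 3. Let $b=0$, and let $A$ act as $\sqrt{t_j}\,I$ on the subspace of slot $j$. The proximal map of $\Phi$ is the $1$-Lipschitz gradient of a convex function [23]. Therefore

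$$\nabla f(x)=Lx-\tfrac{L-m}{2}\operatorname{prox}_\Phi(2x)$$

defines a function $f\in\mathcal F(m,L)$. Here $x_\star=0$, $\lambda_\star=0$ and $w(y)=y-\operatorname{prox}_\Phi(2y)$.

Since $p_i\in\partial\Phi(q_i)$, we have $w\bigl((p_i+q_i)/2\bigr)=(p_i-q_i)/2$. Proposition 5(a) gives $a_i(t_j)=a_i^j$ and $d_i(t_j)=d_i^j$. Summing (8) over the slots thus yields the trajectory of (2) that starts from $y_0$ and $\nu_0=g_0-w_0$. It is periodic, and its primal part is not constant.

*Part (a).* In this part, constants may depend on the schedule and the class, but not on the problem or the trajectory.

*Step 1: the deviations from the walk are summable.* Let $\Pi_0$ project onto $\ker W$. For $j\ge1$, let $\Pi_j$ project onto the eigenspaces of $W$ whose eigenvalue lies in $\mathcal I$ and has nearest node $t_j$, with ties broken by index. Let $r_i^j$ be the square in (9) that ends at index $i$, evaluated as a squared norm on the sequence $\Pi_jg$. At the first index of a life, put $r_i^j=0$. For $i\ge2$, define

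$$\varepsilon_i=\bigl(\|\Delta y_i\|^2-\|\Delta w_i\|^2\bigr)+\|\Pi_0\Delta w_i\|^2+\sum_{j=1}^J\Bigl(\langle\Pi_jg_i,\omega(W)\Pi_jg_i\rangle+r_i^j\Bigr).$$

Every term is nonnegative.

Fix a horizon $k$, and consider the coordinate of the trajectory along an eigenvector of $W$ with eigenvalue $t\in\mathcal I$. Extend $g_0,\dots,g_k$ by zero to the left and by $g_{i+1}=a_i(t)g_i$ to the right. By Proposition 5(c), the extension $\hat g$ lies in $\ell^2$. The summands of $\mathcal Q$ beyond index $k$ are nonpositive, so

$$\mathcal Q_{a(t),d(t)}(\hat g)\le g_0^2+\sum_{i=1}^k\bigl[(\Delta w_i)^2-(\Delta y_{i+1})^2\bigr].$$

Along a vector in $\ker W$, we have $g_i=w_i$ and $y_{i+1}=-\delta w_i$. The sum on the right then equals $(1-\delta^2)\sum_{i=1}^k(\Delta w_i)^2$.

Add these relations over an orthonormal eigenbasis. The right sides total at most

$$\|g_0\|^2+\|\Delta w_1\|^2-\sum_{i=2}^k\bigl(\|\Delta y_i\|^2-\|\Delta w_i\|^2\bigr).$$

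Applying Proposition 5(b) and (9) to the left sides and letting $k\to\infty$ gives

$$\sum_{i\ge2}\varepsilon_i\le C\|z_0\|^2. \tag{10}$$

*Step 2: small deviations force decay.* We claim that there is an integer $k$ such that every trajectory satisfies

$$\|z_{2N}\|^2\le\tfrac12\|z_0\|^2+k\sum_{i=2}^k\varepsilon_i. \tag{11}$$

Otherwise, choose a violating trajectory for each $k$ and divide all its vectors by $\|z_0\|$. The iterations have Lipschitz constants independent of the problem. Hence, for each fixed $i$, the vectors $y_i,w_i,g_i$ stay bounded and $\varepsilon_i\to0$.

Pass to a subsequence along which, for each $j$, all inner products among the vectors $\Pi_jy_i,\Pi_jw_i,\Pi_jg_i$ converge. The limits are the inner products of vectors in some Hilbert space $\mathcal H_j$. Let $y_i,w_i,g_i$ now denote the resulting vectors in $\mathcal H_0\oplus\dots\oplus\mathcal H_J$. They satisfy

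$$\|z_{2N}\|^2\ge\tfrac12,\qquad\|w_i\|\le\|y_i\|,\qquad\|w_i-w_{i'}\|\le\|y_i-y_{i'}\|. \tag{12}$$

For $i\ge2$, they also satisfy $\|\Delta w_i\|=\|\Delta y_i\|$, $\Pi_0\Delta w_i=0$ and $r_i^j=0$. By Proposition 5(a), their components in $\mathcal H_j$, $j\ge1$, obey (3) for $i\ge2$ with coefficients $a_i^j,d_i^j$.

Consider a life of slot $j$ that starts at index $3$ or later. Because the $r_i^j$ vanish, there is a vector $s\in\mathcal H_j$ with $\Pi_jg_i=\Gamma_is$ throughout the life. Take $s$ as the content of the slot. By (3) and (7), $\Pi_jy_i$ and $\Pi_j\Delta w_i$ agree with (8).

Every slot is refreshed in every pass. So for $i\ge2N$,

$$y_i=\bar y+\tfrac12(p_i+q_i),\qquad w_i=\bar w+\tfrac12(p_i-q_i),$$

where $(p_i,q_i)$ are the points of the walk, $\bar w$ is constant, and $\bar y=-\delta\Pi_0\bar w$.

The last inequality in (12) says that these points form a monotone set. At a refresh, the slots of the other registers contribute equally to $\|\Delta w_i\|^2$ and $\|\Delta y_i\|^2$. The equality of these two quantities therefore says that the refreshed register keeps its norm. We have obtained a monotone execution.

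By Proposition 2(a), all its contents vanish. Then $\|\bar w\|\le\|\bar y\|\le\delta\|\bar w\|$, so $\bar w=\bar y=0$. Since $\Pi_0g_i=\Pi_0w_i$, it follows that $y_{2N}=w_{2N}=g_{2N}=0$. This contradicts (12) and proves (11).

*Step 3: linear convergence.* Apply (11) from each of the rounds $0,2N,4N,\dots$ and add the inequalities. Each $\varepsilon_i$ occurs at most $k$ times, so (10) gives

$$V(z_0):=\sum_{l\ge0}\|z_{2Nl}\|^2\le C\|z_0\|^2.$$

Consequently $V(z_{2N})=V(z_0)-\|z_0\|^2\le(1-1/C)V(z_0)$, and $z_{2Nl}$ decays geometrically. The iterates in between are bounded by a constant times the preceding $\|z_{2Nl}\|$. By assumption (ii), $\|\nu\|$ and $\|\lambda-\lambda_\star\|$ are comparable. This proves (a). ∎

## 4 Consequences for automated analysis

Keep the class and the period $N_0$ of Theorem 1.

**Corollary 1.** *Each of the following properties of a schedule of period $N_0$ is undecidable:*

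- *linear convergence;*
- *convergence of $x_k$ to $x_\star$ on every problem from every initial point;*
- *absence of cycles.*

*None of them is equivalent to a first-order formula over the reals in the step sizes with rational coefficients.*

*Proof.* Each property holds in case (a) of Theorem 1 and fails in case (b). A first-order formula can be evaluated at algebraic numbers by the Tarski–Seidenberg procedure [24]. ∎

For a fixed lifting dimension, the existence of $\rho<1$ and of matrices satisfying an LMI of the kind in [14] is such a formula. No fixed lifting dimension therefore characterizes convergence. Letting the dimension depend computably on the schedule does not help.

**Corollary 2.** *Let $\bar\ell$ be a computable integer-valued function on schedules of period $N_0$.*

*(a) Consider decidable tests, computably indexed by $\ell$, none of which accepts a cycling schedule. Some linearly convergent schedule $\mathcal S$ fails every test with $\ell\le\bar\ell(\mathcal S)$.*

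*(b) Some cycling schedule $\mathcal S$ has no cycle whose length and dimension are both at most $\bar\ell(\mathcal S)$.*

*Proof.* If (a) failed, running the tests up to $\bar\ell$ would separate the two cases of Theorem 1. For (b), finitely many points, gradients and values are interpolable in $\mathcal F(m,L)$ exactly when they satisfy finitely many explicit quadratic inequalities [8]. The existence of a cycle of given length and dimension is therefore decidable, and the same argument applies. ∎

## 5 Conclusion

Worst-case convergence of the primal-dual gradient iteration (2) is undecidable for periodic nonnegative step sizes, however close to one the two condition numbers are, provided both exceed one. The interval of singular values supplies the storage that the iteration itself lacks.

The construction uses a long period, very large penalty and dual steps, and iterations in which the gradient step size is zero. It does not address constant step sizes, or the approximation of a convergence rate to a given tolerance. It also leaves open the case $\underline\sigma=\overline\sigma$ and the case of unconstrained gradient descent with periodic steps.

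## Appendix A: Proof of Proposition 1

Counter machines can simulate Turing machines [25]. Fix a counter machine that starts with $e$ in one counter and simulates the $e$-th Turing machine on input $e$. On output $0$ it enters a state called *stop*, and on output $1$ it restores its initial configuration. Each state either increments a counter, or tests a counter for zero and decrements it if it is positive.

Encode a configuration by the indicator vector of the state, the counters, and one flag for each testing state. The flag is the positive part of that state's indicator minus the tested counter, so it equals $1$ exactly when the test is being made and finds zero. The next indicators and counters are nonnegative and depend linearly on this encoding. The next flags are positive parts of linear functions of it. The run therefore obeys

$$\bar v_{k+1}=(H\bar v_k)_+$$

for a fixed integer matrix $H$. After dividing the run by $1+e$, we have $\|\bar v_k\|_\infty\le1+k$.

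Choose a rational $\theta\in(0,\frac14]$ with $\theta\|H^{\mathsf T}\|_\infty\le\frac14$. For $Z_k=(z_k,v_k,\mu_k,o_k)$, with $z_k$ and $o_k$ scalar, consider the constraints

$$\begin{gathered}
z_{k+1}=z_k\ge0,\qquad v_{k+1}\ge0,\qquad v_{k+1}\ge Hv_k,\qquad(v_{k+1})_{\rm stop}=0,\\
0\le\mu_k\le2z_k\mathbf 1,\qquad\mu_k':=z_k\mathbf 1+\theta H^{\mathsf T}\mu_{k+1}-\mu_k\ge0,\qquad o_k=\mathbf 1^{\mathsf T}v_{k+1}+\theta o_{k+1}.
\end{gathered}$$

Write them as $G_0Z_k+G_1Z_{k+1}\ge0$. The initial conditions are

$$v_0=z_0\bar v_0,\qquad o_0\le\mu_0^{\mathsf T}H\bar v_0. \tag{13}$$

If $Z_k=O(2^k)$ satisfies the constraints and $v_0=z_0\bar v_0$, telescoping gives

$$\sum_{k\ge0}\theta^k\bigl[\mu_k^{\mathsf T}(v_{k+1}-Hv_k)+(\mu_k')^{\mathsf T}v_{k+1}\bigr]=z_0\bigl(o_0-\mu_0^{\mathsf T}H\bar v_0\bigr). \tag{14}$$

All terms on the left are nonnegative, so under (13) they all vanish. If $z_0>0$, then $\mu_k+\mu_k'\ge\frac12z_0\mathbf 1>0$. This forces $v_{k+1}=(Hv_k)_+$, and hence $v_k=z_0\bar v_k$. For $e\in\mathcal K_0$ the run reaches stop, so every such solution must have $z_0=0$.

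For $e\in\mathcal K_1$, the run is periodic and avoids stop. Define a periodic solution $\bar Z$ by $z_k=1$, $v_k=\bar v_k$, $o_k=\sum_{i\ge0}\theta^i\mathbf 1^{\mathsf T}\bar v_{k+1+i}$, and

$$\mu_k=\Theta_k(\mathbf 1+\theta H^{\mathsf T}\mu_{k+1}),$$

where the diagonal $0$–$1$ matrix $\Theta_k$ marks the positive entries of $H\bar v_k$. The right side is a contraction on periodic sequences with entries in $[0,2]$, so $\mu$ exists. The left side of (14) vanishes, so (13) holds. Moreover $\|\bar Z_k\|_\infty\le C(1+k)$ for a rational $C$ independent of $e$.

Now let $X_k=(Z_k,\tilde Z_k,\xi_k)$, and fix a rational $\epsilon>0$ with $2C\epsilon\le1$ and $8C\epsilon\|G_1\|_\infty\le1$. The system (4) consists of

$$G_0Z_k+G_1Z_{k+1}\ge0,\qquad G_0\tilde Z_k+2G_1\tilde Z_{k+1}+\xi_k\mathbf 1\ge0,\qquad\xi_{k+1}\le2\xi_k+z_k,$$

together with (13) for both $Z_0$ and $\tilde Z_0$, and the conditions $\xi_0\le0$ and $\tilde z_0\ge\epsilon$.

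(a) In a bounded solution, $z_k=0$ by the argument above, so $\xi_k\le0$ for all $k$. Then $2^k\tilde Z_k$ satisfies the original constraints and (13), with $\tilde z_0>0$. This is impossible.

(b) Let $T\ge2$ be a multiple of the period of $\bar Z$. For $0\le k<T$, set

$$Z_k=2^{-T}\bar Z_k,\qquad\tilde Z_k=\epsilon2^{-k}\bar Z_k,\qquad\xi_k=2^{-T}(2^k-1),$$

and extend periodically. The only constraint that is not immediate is the second one at $k=T-1$. There,

$$G_0\tilde Z_{T-1}+2G_1\tilde Z_0\ge2\epsilon(1-2^{-T})G_1\bar Z_0\ge-\tfrac14\mathbf 1,$$

while $\xi_{T-1}\ge\frac14$. The sum of squares over one period is at most $\frac13$ for $\xi$, and at most $4C^2\epsilon^2\le1$ for each coordinate of $\tilde Z$. For the coordinates of $Z$, it is at most $1$ once $T$ is large. ∎

## Appendix B: Proof of Proposition 2

(a) For points $(\tau+p^\circ,\tau)$ and $(\tau,\tau+q^\circ)$, monotonicity says $\langle p^\circ,q^\circ\rangle\le0$. Line 8 therefore gives $\|s_j\|=\|s_1\|$ for all $j$. Refreshes preserve norms, so all contents at all times have the same norm. Suppose it is nonzero, and scale it to $1$.

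Lines 2 and 6 of a pass produce points $(\tau+s,\tau-s)$ and $(\tau+s',\tau-s')$ with the same tag. Monotonicity gives $-\|s-s'\|^2\ge0$. Each right register thus has the same content in lines 1 and 7. Each left register has the same content in line 7 and in line 1 of the next pass.

Let $X_k^j$ be the inner product of the content of register $j$ in line 4 of pass $0$ with its content in line 7 of pass $k$. Then $|X_k^j|\le1$. Compare the points of line 4 of pass $0$ with later points:

- The checks with label $0$ in line 7 give $X_k^j=X_k^{D+j}$.
- With $X_k=(X_k^1,\dots,X_k^D)$, line 1 of pass $k\ge1$ gives $E_0X_{k-1}+E_1X_k\ge0$.
- The checks labelled init in pass $0$ give $FX_0+F_0\ge0$.

This contradicts Proposition 1(a).

(b) Take the solution of Proposition 1(b), and index passes by $k\in\mathbb Z/T\mathbb Z$. In each of the registers $j$ and $D+j$, choose $2T$ orthonormal vectors $u_k,u_k'$ and put

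$$v_k=\sum_{i=0}^{T-1}X_i^ju_{k-i}+\Bigl(1-\sum_{i=0}^{T-1}(X_i^j)^2\Bigr)^{1/2}u_k'.$$

Then $\|v_k\|=1$ and $\langle u_{k'},v_k\rangle=X^j_{k-k'}$.

Pass $k$ begins with $v_{k-1}$ in the left register and $v_k$ in the right one. Both hold $u_k$ after line 3 and $v_k$ after line 5. The right register holds $v_{k+1}$ after line 9. The intermediate content of each double refresh, and every content of $\sharp$ and $\flat$, is a new unit vector orthogonal to all others. Thus the old and new contents in every refresh are orthogonal.

Consider two points with tags $\tau,\tau'$ and offsets $(p^\circ,q^\circ)$ and $(p^{\circ\prime},q^{\circ\prime})$. Offsets are orthogonal to their own tag. The right side of (5) minus its left side is therefore

$$\tfrac12\|\tau-\tau'\|^2+\langle p^\circ-q^{\circ\prime},\tau-\tau'\rangle+\tfrac12\langle p^\circ,q^\circ\rangle+\tfrac12\langle p^{\circ\prime},q^{\circ\prime}\rangle-\langle p^\circ,q^{\circ\prime}\rangle.$$

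Different tags are at a distance $\varrho\ge\Lambda=5B$. In that case the expression is at least $\frac12\varrho^2-2B\varrho-2B^2\ge0$.

Equal tags mean that both labels are $0$, or that the points have the same label and belong to the same pass modulo $T$. There are three cases.

- For a label mem, the two points coincide and the expression is zero.
- For the two points of a refresh, the offsets are $(s,s)$ and $(s',-s')$ with $s,s'$ orthonormal. The expression is zero in either order.
- For all other labels, and for $(0,0)$, each point has a zero offset, so we need $\langle p^\circ,q^{\circ\prime}\rangle\le0$. For label $0$, this inner product is zero or an entry of $-(E_0X_{i-1}+E_1X_i)$ for some $i$. For init, it is zero or an entry of $-(FX_0+F_0)$. For norm, it is zero. ∎

## Appendix C: Proof of Proposition 3

Start from the execution of Proposition 2(b). When a register holds $s$, let its $M$ slots hold the tensor products of $s/\sqrt M$ with the standard basis vectors of $\mathbb R^M$. Put $\hat h_l=h_l/\sqrt M$.

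A program point $(p,q)$ becomes $(p\otimes\hat h_0,q\otimes\hat h_0)$. Since the current register contents are orthonormal, its weight is $\psi=\frac12\langle p,q\rangle$. Comparing with $(0,0)$ in (5) shows that $\psi\ge0$.

The coefficient vector $G$ in (6) becomes $\gamma=s_\sharp\otimes\hat h_{l+2}$. As the instruction and the pass modulo $T$ vary, these vectors $\gamma$ are orthonormal. They are also orthogonal to all vectors with second factor $\hat h_0$, $\hat h_1$ or $\hat h_2$.

Consider the walk without the subdivision of stage 3, together with $(0,0)$. Assign values to its entries as follows.

- Up to a vector with second factor $\hat h_1$, each first entry is $p\otimes\hat h_0$ or $p\otimes\hat h_0+\psi\gamma$, where $p$ belongs to a program point of weight $\psi$. Give it the value $\psi$.
- Up to a vector with second factor $\hat h_2$, each second entry is $q\otimes\hat h_0$ or some $\gamma$. In the first case give it the weight of its program point, and in the second case the value $0$.

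The $\hat h_1$ and $\hat h_2$ parts do not affect inner products between first and second entries. Each such inner product is at most the sum of the two values. For a second entry $q\otimes\hat h_0$, this is (5). For a second entry $\gamma$, the inner product is $0$ or $\psi$. By inspection of (6), equality holds when the two entries belong to the same point.

Define

$$\Phi(q)=\max_p\,\bigl(\langle p,q\rangle-\operatorname{value}(p)\bigr),$$

where $p$ ranges over the finitely many first entries. At every point $(p,q)$ considered, $p$ attains the maximum, so $p\in\partial\Phi(q)$. The sets $\partial\Phi(q)$ and $\{q:p\in\partial\Phi(q)\}$ are convex. The points added by subdivision therefore satisfy the same inclusion. ∎

## Appendix D: Proof of Proposition 4

The numbers $|Y_i|$ have a bound $\bar Y$ independent of $e$ and $\zeta$. If $\zeta\bar Y\le\frac12$, then $\Gamma_i\Delta U_i\in[\frac12,\frac32]$ and $|\Gamma_i|\ge1/(2\zeta)$ for $1\le i\le n$. For small enough $\zeta$, it follows that

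$$c_i:=\Gamma_i(\Gamma_i-\Delta U_i)-Y_iY_{i+1}\ge\frac1{4\zeta^2}-\frac32-\bar Y^2\ge1.$$

With $\zeta$ fixed, the steps $|\Delta U_i|$, $1\le i\le n$, are bounded below independently of $e$. The coefficients (7) are therefore uniform.

On one life, put $\xi_i=g_i/\Gamma_i$ and $V_i=\bigl(1-(\Delta Y_{i+1})^2\bigr)\xi_i^2$ for $0\le i\le n$. The summand of $\mathcal Q_{a^j,d^j}$ at index $0$ is $V_0$. At index $n+1$ it is $g_{n+1}^2-V_n$. For $1\le i\le n$ it is

$$\bigl(\Gamma_i\xi_i-(\Gamma_i-\Delta U_i)\xi_{i-1}\bigr)^2-(Y_{i+1}\xi_i-Y_i\xi_{i-1})^2.$$

Apply the identity

$$(u\xi-v\xi')^2=uv(\xi-\xi')^2+(u-v)\bigl(u\xi^2-v(\xi')^2\bigr)$$

to both squares. Using $\Gamma_i\Delta U_i=1+Y_i\Delta Y_{i+1}$ and $(\Delta U_i)^2=(\Delta Y_i)^2$, the summand becomes

$$c_i(\xi_i-\xi_{i-1})^2+V_i-V_{i-1}.$$

The terms $V_i$ cancel over the life, which proves (9). ∎

## Appendix E: Proof of Proposition 5

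*A margin.* Let $S$ be the unit delay on $\ell^2(\mathbb Z)$, and regard sequences as diagonal operators. Then

$$\mathcal Q_{a,d}(g)=\|(I-Sa)g\|^2-\|(I-S)dg\|^2.$$

Fix $j$ and $0\le\kappa'\le\kappa\le1$. The sequence $a^j$ has a zero in every period, so $(Sa^j)^N=0$ and $\|(I-\kappa Sa^j)^{-1}\|\le C_1$ for a uniform $C_1$.

The operator

$$\Psi(\kappa)=(I-\kappa S)\,d^j\,(I-\kappa Sa^j)^{-1}$$

is lower triangular, and $\|\Psi(1)\|\le1$ by Proposition 4. Its matrix is the entrywise product of $\Psi(1)$ with $(\kappa^{|i-i'|})_{i,i'}$. The latter matrix is positive semidefinite with unit diagonal, so Schur's inequality gives $\|\Psi(\kappa)\|\le1$.

For complex $z$ with $|z|=1$,

$$|1-\kappa z|^2=(1-\kappa)^2+\kappa|1-z|^2\ge\Bigl(\frac{1+\kappa}{2}\Bigr)^2|1-z|^2.$$

Combining these bounds with $\kappa'\le\kappa$ gives

$$\|(I-S)\kappa'd^jg\|\le\frac{2\kappa'}{1+\kappa'}\,\|(I-\kappa Sa^j)g\|,$$

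and hence $\mathcal Q_{\kappa a^j,\kappa'd^j}(g)\ge(1-\kappa')\|g\|^2/(2C_1^2)$. The form $\mathcal Q$ depends Lipschitz continuously on bounded coefficients. So there is a rational $c_0>0$, independent of $e$, such that

$$\max_i\max\bigl\{|a_i-\kappa a_i^j|,\,|d_i-\kappa'd_i^j|\bigr\}\le c_0(1-\kappa')\quad\Longrightarrow\quad\mathcal Q_{a,d}(g)\ge c_0(1-\kappa')\|g\|^2. \tag{15}$$

*A filter.* Write $\mathcal T=\mathcal T_{J-1}$, and let $t\in\mathcal I$ have nearest node $t_j$. The roots of $1-\mathcal T^2$ are the nodes, with multiplicity at most two. Thus $1-\mathcal T(t)^2\ge c_*(t-t_j)^2$ for some $c_*>0$. Also $1-\mathcal T^{2K}\ge K\mathcal T^{2K}(1-\mathcal T^2)$ on $\mathcal I$. If a polynomial $\pi$ has $\pi'(t_j)=0$, Taylor's theorem therefore gives

$$\mathcal T(t)^{2K}\,|\pi(t)-\pi(t_j)|\le\frac{\max_{\mathcal I}|\pi''|}{c_*K}\bigl(1-\mathcal T(t)^{2K}\bigr). \tag{16}$$

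*Dual steps.* Put $\kappa=\mathcal T^{2K}$. Let $\pi_i$ be the polynomial of degree at most $2J$ with

$$\pi_i(t_j)=a_i^j,\qquad\pi_i'(t_j)=0,\qquad\pi_i(0)=1/\kappa(0)\in(0,1].$$

Its coefficients are bounded independently of $K$. By (16), we can fix $K\ge1$ so that $|\kappa\pi_i-\kappa a_i^j|\le\frac12c_0(1-\kappa)$ for all $i$. Define

$$a_i(t)=\kappa(t)\pi_i(t)-\frac{c_0}{2\overline\sigma^2}\,t\,\Omega_k(t),\qquad\Omega_k=(1-\mathcal T^2)^2\,\mathcal T_k^2.$$

On $\mathcal I$ we have $0\le\Omega_k\le1-\kappa$. For every $k$, it follows that $a_i(0)=1$ and

$$|a_i(t)-\kappa(t)a_i^j|\le c_0(1-\kappa(t)). \tag{17}$$

Let $\beta=2/\underline\sigma^2$ and change variables to $u=1-\beta t$. All roots of $\Omega_k$ lie in $\mathcal I$, which corresponds to $-\bar u\le u\le-1$ with $\bar u=\beta\overline\sigma^2-1$. For $l\le\deg\Omega_k$, the coefficient of $u^l$ in $\Omega_k$ is therefore at least $\Omega_k(1/\beta)\,\bar u^{-l}$.

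Since $1/\beta\notin\mathcal I$, we have $\Omega_k(1/\beta)\to\infty$ as $k\to\infty$. The polynomial $(1-\kappa\pi_i)/t$ does not depend on $k$. For large $k$ and some $n$, we thus obtain

$$\frac{1-a_i(t)}{t}=\frac1c\sum_{l=0}^{n-1}\eta_{i,l}(1-\beta t)^l\quad\text{with all }\eta_{i,l}\ge0.$$

After the gradient step of round $i$, perform a dual step $\eta_{i,l}$ and then a penalty step $\beta$, for $l=0,\dots,n-1$. This realizes $a_i$ and leaves the primal error at $-\delta(I-\beta W)^ng_i$.

*Penalty steps.* Put $\kappa'=\mathcal T^{2K'}$ with $K'\ge K$. Let $\varphi$ be the polynomial of degree at most $2J$ such that $\varphi(0)=-\delta/\kappa'(0)$ and $(1-\beta t)^n\varphi(t)$ has value $d_i^j$ and derivative zero at each $t_j$. Its coefficients are bounded independently of $K'$. If $\varphi(t_j)=0$, then also $\varphi'(t_j)=0$.

Choose a polynomial $\chi$ with $\chi(0)=1$ and $\chi(t_j)\varphi(t_j)\le0$ for all $j$. To do so, place its roots, all simple, at the midpoints of suitable intervals among $(0,t_1),(t_1,t_2),\dots,(t_{J-1},t_J)$. Set

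$$\hat\varphi(t)=\varphi(t)+R'\,t\,\chi(t)\prod_{j=1}^J(t-t_j)^2.$$

Take disjoint small intervals centered at $0$, at the nodes and at the roots of $\chi$. For $R'$ large, independently of $K'$, the second term determines the sign of $\hat\varphi$ at all their endpoints. We now count positive roots of $\hat\varphi$.

- There is one near each root of $\chi$.
- There is one just to the right of $0$, because $\hat\varphi(0)<0$ and $\chi(0)>0$.
- There are two near each $t_j$. If $\varphi(t_j)=0$, then $t_j$ is a double root. Otherwise the sign at $t_j$ is opposite to the sign at both endpoints.

This accounts for all $2J+1+\deg\chi$ roots. Consequently

$$d_i(t)=(1-\beta t)^n\,\kappa'(t)\,\hat\varphi(t)$$

has only positive real roots and satisfies $d_i(0)=-\delta$. We realize it by appending penalty steps whose sizes are the reciprocals of the roots of $\kappa'\hat\varphi$. These steps do not change $a_i$. Applying (16) to $(1-\beta t)^n\hat\varphi$, we can fix $K'$ so that, for all $i$,

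$$|d_i(t)-\kappa'(t)d_i^j|\le c_0(1-\kappa'(t)). \tag{18}$$

*Verification.* Take $\omega=1-\kappa'$. On $\mathcal I$ we have $0\le\kappa'\le\kappa\le1$, so (17) and (18) give (a). By (15), they also give

$$\mathcal Q_{a(t),d(t)}(g)\ge c_0\,\omega(t)\|g\|^2. \tag{19}$$

By (a), the forms $\mathcal Q_{a(t),d(t)}$ and $\mathcal Q_{a^j,d^j}$ differ by at most a constant times $\omega(t)\|g\|^2$. Together with (19), this proves (b).

The product in (c) is continuous in $t$ and vanishes at the nodes. Suppose it had modulus one at some other $t\in\mathcal I$, where $\omega(t)>0$. Then $g_{i+1}=a_i(t)g_i$ would have a nonzero periodic solution. Truncating it to longer and longer intervals would make $\|g\|$ unbounded while $\|(I-Sa(t))g\|$ stayed bounded, contradicting (19). Since $\mathcal I$ is connected, (c) follows.

Finally, $c_0,K,k,n,R'$ and $K'$ depend only on the class, on $J$ and $N$, and on the uniform bounds for $a^j$ and $d^j$. They can therefore be fixed once for all $e$, and the rounds have uniform length. The remaining operations are arithmetic, sign tests and root finding on real algebraic numbers, all of which are computable [24]. ∎
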